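# The Cubic Regularized Newton Step for Vector Optimization: An $n^{p+O(1)}$ Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the cubic regularized Newton method for vector optimization asks for a global minimizer of a non-smooth, non-convex model. We study the cost of this step for $n$ variables and a fixed number $p$ of objectives. The ordering cone is any fixed proper cone whose dual generators form a semialgebraic set over $\mathbb Q$; it need not be polyhedral. For integer data of $b$ bits, we give a randomized algorithm that minimizes the model to accuracy $2^{-b}$ in $n^{p}\,\mathrm{poly}(n,b)$ bit operations, where the degree of the polynomial is an absolute constant. Under the randomized Strong Exponential Time Hypothesis, and for $p\ge5$, no algorithm does so in time $n^{p-2-\varepsilon}\,\mathrm{poly}(b)$. The same lower bound holds for distinguishing a weakly efficient point of a quadratic map from a saddle point. Under that hypothesis, the optimal exponent is therefore $p$ up to an absolute additive constant, whatever the shape of the cone. Both bounds also hold for approximately solving $p$ quadratic inequalities on a ball, where the classical bound is $n^{O(p)}$.

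## 1 Introduction

Consider the vector optimization problem
$$\min_{x\in\mathbb R^n}\ f(x):=(f_1(x),\dots,f_p(x))^\top, \tag{VOP}$$
where $f$ is twice continuously differentiable and $\mathbb R^p$ is ordered by a closed convex pointed cone $K$ with non-empty interior. Let $C$ be a compact set of unit vectors that generates the dual cone $K^*$, and put $\varphi(y):=\max_{\xi\in C}\langle \xi,y\rangle$. For $M>0$, Ghosh [1] defines the cubic regularized Newton step $d_M(x)$ as a global minimizer of
$$q_M(x,d):=\varphi\Big(Jf(x)d+\tfrac12 d^\top\nabla^2f(x)d\Big)+\frac M6\|d\|^3 .$$
The minimum value is denoted by $\beta_M(x)$. This article asks how much work it takes to compute the step.

### 1.1 Literature survey of cubic models and problems with few quadratics

Descent methods based on $\varphi$ go back to Fliege and Svaiter [2] and to Graña Drummond and Svaiter [3]. For one objective, Nesterov and Polyak [4] showed that global minimization of the cubic model reduces to a convex problem in one variable.

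Regularized models for several objectives were studied by Calderón et al. [5], Gonçalves et al. [6] and Cristofari et al. [7]. These works reach first-order Pareto criticality, for which approximate KKT points of the model suffice. The method of [1] aims beyond first-order criticality and uses global minimizers. It is formulated for polyhedral cones, and the non-polyhedral case is left there as an open direction.

Global minimization of the model is a problem with few quadratic functions in many variables. Barvinok [8] proved that feasibility of a fixed number of homogeneous quadratic equations is decidable in polynomial time. Grigoriev and Pasechnik [9] obtained the bound $n^{O(p)}$ for sets defined over a quadratic map with $p$ components. Bienstock [10] derived a polynomial-time approximation algorithm for a fixed number of quadratic constraints, one of which is an ellipsoid.

A generic problem with $p$ quadratic equality constraints has $2^p\binom np$ complex critical points [11]. Under genericity assumptions, the exact algorithm of Safey El Din and Schost [12] has a cost essentially quadratic in a root count of this order, that is, $n^{2p+O(1)}$.

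On the side of hardness, Ari and Hildebrand [13] treat concave quadratic minimization with the number of *variables* as the parameter. The preprint [14] proves CLS-hardness for constrained scalar cubic steps. We know of no earlier lower bound on the exponent in terms of the number of quadratics.

### 1.2 Motivation

Global minimization of the model provides either progress or a certificate. Suppose that each $\langle\xi,f\rangle$, $\xi\in C$, has an $L$-Lipschitz Hessian and that $M\ge L$. Taylor's theorem gives, for all $d$,
$$\beta_M(x)-\frac{L+M}{6}\|d\|^3\ \le\ \varphi\big(f(x+d)-f(x)\big)\ \le\ q_M(x,d).$$
So a negative model value yields a strictly better point, while $\beta_M(x)\approx0$ limits every possible improvement. A KKT point of the model does not offer this alternative, since $d=0$ is a KKT point whenever $x$ is stationary.

It is stated in [1, Theorem 3.3 and Corollary 3.1] that the one-dimensional convex reduction of [4] carries over to the vector case. In particular, $\sum_i\xi_i\nabla^2f_i(x)+\frac M2\|d_M(x)\|I_n$ is asserted to be positive definite for all $\xi\in C$.

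This already fails for $n=1$ and $K=\mathbb R^2_+$. Take $f(x)=(x-x^2,\,-x-x^2)^\top$ and $M=6$. Then $q_M(0,d)=|d|-d^2+|d|^3$, so $d_M(0)=0$ and both matrices equal $-2$. Moreover, $\beta_M(0)=0$, whereas the best bound obtained from a weighted sum of the two models is $-4/27$. The cost of the step thus has to be found by other means.

### 1.3 Work done

Under the assumptions on the cone in Section 2, we prove two main results.

- A randomized algorithm computes the step to accuracy $2^{-b}$ in model value, for $b$-bit integer data, in $n^p\,\mathrm{poly}(n,b)$ bit operations (Theorem 4.1). No genericity of the data is assumed.
- Under the randomized Strong Exponential Time Hypothesis, time $n^{p-2-\varepsilon}\,\mathrm{poly}(b)$ is impossible for $p\ge5$ (Theorem 5.1). The bound applies to every algorithm that can tell a weakly efficient point from a saddle point.

Section 3 shows that all well-conditioned zeros of an easily evaluated polynomial system in a fixed number of variables can be listed in time *linear* in the Bézout number, up to polynomial factors. Following homotopy paths by Taylor expansions, with steps governed by the nearest singularity, is a known technique [15, 16]. Averaging a cost over many paths appears in [17, 18]. The estimate that gives our bound is Lemma 3.3, which charges the steps of all paths to the zeros of one discriminant.

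Section 4 reduces the cubic model to such a system. It eliminates $d$ in the spirit of [8, 9] and uses a quantitative form of the perturbation argument of [19].

Section 5 proves the lower bound, starting from the splitting of Boolean variables used in [20]. Its main point is an encoding of $p-2$ independent choices among $N$ alternatives by only $p$ quadratic forms. Section 6 concludes.

## 2 Preliminaries

We use the following notation.

- $\|\cdot\|$ is the Euclidean or operator norm, over $\mathbb R$ or $\mathbb C$. The closed ball with center $z$ and radius $r$ is $\mathbb B(z,r)$.
- $JF$ is the Jacobian of a map $F$.
- $y\preceq y'$ means $y'-y\in K$, and $y\prec y'$ means $y'-y\in\operatorname{int}K$.
- Running times count bit operations.

> Throughout, we assume the following.
>
> (i) $K\subset\mathbb R^p$ is closed, convex and pointed, with non-empty interior. The set $C$ is a compact set of unit vectors with $\operatorname{cone}(\operatorname{conv}C)=K^*$.
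>
> (ii) $C$ is semialgebraic over $\mathbb Q$, that is, a Boolean combination of polynomial inequalities with rational coefficients.
>
> (iii) $p$ and $C$ are fixed. Constants in $O(\cdot)$ and coefficients of $\mathrm{poly}(\cdot)$ may depend on them. The **degree** of $\mathrm{poly}(\cdot)$ is always an absolute constant.

These assumptions cover the orthant, all rational polyhedral cones, the Lorentz cones and the positive semidefinite cones.

The function $\varphi$ is convex and $1$-Lipschitz. We have $\varphi(y)\le0$ if and only if $y\preceq0$, and $\varphi(y)<0$ if and only if $y\prec0$. By the Tarski–Seidenberg theorem, the epigraph of $\varphi$ is a fixed semialgebraic set over $\mathbb Q$. Hence $\varphi$ can be evaluated to any number of bits in polynomial time by bisection.

**Definition 2.1.** A point $\bar x$ is *weakly efficient* if no $x$ satisfies $f(x)\prec f(\bar x)$. It is *stationary* if no $d$ satisfies $Jf(\bar x)d\prec0$.

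**Definition 2.2.** The *cubic regularized subproblem* is
$$\min_{d\in\mathbb R^n}\ q(d):=\varphi(Q(d))+\frac M6\|d\|^3,\qquad Q(d):=c+Gd+\tfrac12\big(d^\top H_id\big)_{i=1}^p . \tag{CRS}$$
Here $M\ge1$ and the entries of $c$, $G$ and the symmetric matrices $H_i$ are integers of absolute value at most $2^b$.

Rational data reduce to this case by clearing denominators. The choice $c=0$ gives $q_M(x,\cdot)$. The choice $c=f(x)$ gives the auxiliary problem $h_M$ in the acceptance test of [1].

**Definition 2.3** (cf. [21]). The *randomized Strong Exponential Time Hypothesis* (SETH) states that for every $\varepsilon>0$ there is a clause width for which no bounded-error randomized algorithm decides satisfiability of CNF formulas in $\nu$ variables in time $O(2^{(1-\varepsilon)\nu})$.

We need two standard estimates.

**Lemma 2.1.** *Let $F:\mathbb C^k\to\mathbb C^k$ be polynomial and let $\Lambda,\Gamma\ge1$. Suppose that $\|JF(z_0)^{-1}\|\le\Lambda$ and that $JF$ is $\Gamma$-Lipschitz on $\mathbb B(z_0,1)$. Put $U:=\mathbb B(z_0,1/(2\Lambda\Gamma))$. Then:*

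1. *$\|JF(z)^{-1}\|\le2\Lambda$ and $\|z-z'\|\le2\Lambda\|F(z)-F(z')\|$ for $z,z'\in U$;*
2. *$F(U)$ contains $\mathbb B(F(z_0),1/(4\Lambda^2\Gamma))$;*
3. *a Newton step for $F(z)=F(z_0)$ from a point of $U$ at least halves the distance to $z_0$.*

*Proof.* On $U$ we have $\|I-JF(z_0)^{-1}JF(z)\|\le\frac12$, which gives the first assertion. For $w$ in the stated ball, $z\mapsto z-JF(z_0)^{-1}(F(z)-w)$ is a contraction of $U$ into itself, which gives the second. A Newton step turns an error $e$ into one of size at most $2\Lambda\cdot\frac\Gamma2e^2\le e/2$. ∎

**Lemma 2.2.** *Let $V\subset\mathbb C^k$ be the zero set of a non-zero polynomial of degree at most $E$, and let $0<\rho\le1$. In any unit ball, the points within distance $3\rho$ of $V$ have volume $O(E\rho^2)$, with a constant depending only on $k$.*

*Proof.* Let $\alpha$ be the volume of the unit ball of $\mathbb R^{2k-2}$. By the classical volume estimates for algebraic hypersurfaces [22, Chapter 3], the $(2k-2)$-dimensional measure of $V$ in an open ball of radius $r$ is at most $E\alpha r^{2k-2}$. It is at least $\alpha r^{2k-2}$ if the center lies on $V$.

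Hence a maximal $2\rho$-separated subset of $V\cap\mathbb B(a,4)$ has at most $E(5/\rho)^{2k-2}$ points. The balls of radius $5\rho$ around these points cover every point of $\mathbb B(a,1)$ within distance $3\rho$ of $V$. ∎

## 3 Listing the Well-Conditioned Zeros of a Polynomial System

In this section $k$ is fixed, and constants may depend on it. Let $P=(P_1,\dots,P_k)$ be integer polynomials in $k$ variables with $\deg P_i\le N_i$, where $1\le N_i\le N$. Suppose that the absolute values of the coefficients of each $P_i$ sum to at most $2^b$, with $b\ge1$. Put
$$D:=\prod_{i=1}^k(N_i+1).$$
The system is accessed through the following routine.

**(R)** Given a $k$-tuple $T(h)$ of univariate polynomials with Gaussian rational coefficients, the routine returns $P(T(h))$ in time $\mathrm{poly}(N,b,\text{size of }T)$.

We call a zero $\zeta$ of $P$ *$b$-regular* if $\|\zeta\|\le2^b$ and $\|JP(\zeta)^{-1}\|\le2^b$. The other zeros may be degenerate or non-isolated.

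For parameters $\epsilon$ and $R$, define
$$F_i(z):=\epsilon z_i^{N_i+1}+P_i(z),\qquad v:=(\epsilon R^{N_i+1})_{i=1}^k,\qquad \mathcal W:=[-\epsilon,\epsilon]^{2k}\subset\mathbb C^k .$$

**Lemma 3.1.** *One can choose powers of two $\epsilon=2^{-O(Nb)}$ and $R=2^{O(Nb)}$ such that $\mathcal W\subset\mathbb B(0,1)$, $\|v\|\ge2$, and the following hold for all $w\in\mathcal W$.*

1. *Every $b$-regular zero of $P$ lies within $2^{-b-1}$ of a point of $F^{-1}(w)$.*
2. *$\|z\|_\infty\le\max\{2^{b+1}/\epsilon,\ \|F(z)\|_\infty\}$ for all $z\in\mathbb C^k$.*
3. *$F^{-1}(w+v)$ consists of $D$ points, and $JF$ is invertible at each. Each point can be computed to $b'$ bits in time $\mathrm{poly}(N,b,b')$.*

*Proof.* (1) On $\mathbb B(0,2^b+1)$, the maps $P$ and $z\mapsto(z_i^{N_i+1})_i$ and their first two derivatives are bounded by some $\Gamma=2^{O(Nb)}$. Let $\zeta$ be $b$-regular. For $\epsilon\le2^{-b-1}/\Gamma$, we have $\|JF(\zeta)^{-1}\|\le2^{b+1}$ and $\|F(\zeta)-w\|\le\epsilon(\Gamma+\sqrt{2k})$. Lemma 2.1 gives the claim for a sufficiently small $\epsilon=2^{-O(Nb)}$.

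(2) Suppose $|z_i|=\|z\|_\infty\ge2^{b+1}/\epsilon$. Then $|P_i(z)|\le2^b|z_i|^{N_i}\le\frac\epsilon2|z_i|^{N_i+1}$. Hence $|F_i(z)|\ge\frac\epsilon2|z_i|^2\ge|z_i|$.

(3) Substitute $z=Ry$ and divide the $i$-th equation by $v_i$. This gives
$$y_i^{N_i+1}-1+\frac{P_i(Ry)-w_i}{v_i}=0 .$$
On $\|y\|_\infty\le2$, the last term and its first two derivatives are at most $2^{b+O(N)}/(\epsilon R)$. Without that term, the zeros are $D$ tuples of roots of unity. They are at least $1/N$ apart, and the inverse Jacobian at each has norm at most $1$.

For a sufficiently large $R=2^{O(Nb)}$, Lemma 2.1 gives a distinct non-singular zero near each tuple. Newton's method converges to it from a rational approximation of the tuple. The fiber is a compact algebraic set by (2), hence finite, so Bézout's theorem excludes further points. ∎

By (2), the map $F$ is proper. Its critical values lie in a proper algebraic subset of $\mathbb C^k$. Thus $F$ is a covering over the connected set of regular values, and by (3) it has $D$ sheets. On that set define
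$$\Delta(y):=\prod_{z\in F^{-1}(y)}\det JF(z).$$
This function is holomorphic and non-zero there. By (2), it is bounded by a multiple of $(1+\|y\|)^{kND}$. By the theorems of Riemann and Liouville, it extends to a polynomial with
$$\deg\Delta\le kND. \tag{1}$$
Every critical point of $F$ is a limit of points whose images are regular values. So $V:=\{\Delta=0\}$ is exactly the set of critical values.

We will follow the $D$ preimages of $w(t):=w+tv$ from $t=1$ to $t=0$.

**Lemma 3.2.** *There is a power of two $\rho=2^{-O(N^2b)}$ with the following property. Draw a point uniformly from $\mathcal W$, and round it to a dyadic point $w\in\mathcal W$ within distance $\rho$. With probability at least $0.9$,*
$$\operatorname{dist}(w(t),V)>\rho\quad\text{for all }t\in[0,1]. \tag{2}$$

*Proof.* Choose $O(\|v\|/\rho)$ values of $t$, including $0$ and $1$, so that consecutive points $tv$ are at most $\rho$ apart. By Lemma 2.2 and (1), the probability that one of the corresponding unrounded points lies within $3\rho$ of $V$ is $O(ND\|v\|\rho\,\epsilon^{-2k})$. This is at most $0.1$ for a suitable $\rho$ of the stated size. Otherwise (2) holds. ∎

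Assume (2) from now on. Let $R_1=2^{O(N^2b)}$, with $R_1\ge1$, bound the norms of all preimages of $\mathbb B(0,3\|v\|)$. Choose a power of two $\Lambda=2^{O(N^3b)}$ that bounds $2^b$, $\|v\|$, $R_1/\rho$, and the first two derivatives of $F$ on $\mathbb B(0,R_1+1)$.

Let $z_1(t),\dots,z_D(t)$ be the continuous lifts of $w(t)$. Over the ball of radius $\rho$ around $w(t)$, the map $F$ has $D$ holomorphic inverse branches, each bounded by $R_1$. Cauchy's estimate gives
$$\|JF(z_j(t))^{-1}\|\le R_1/\rho\le\Lambda\qquad(0\le t\le1). \tag{3}$$

Let $\sigma_j(t)$ be the minimum of $1$ and the radius of convergence of $z_j$ at $t$. This function is $1$-Lipschitz on $[0,1]$, and $\sigma_j(t)\ge\rho/\|v\|\ge\Lambda^{-2}$.

There are $D$ paths and up to $kND$ singular parameter values. If every singular value slowed down every path, the cost would be quadratic in $D$. The next lemma shows that a simple zero of $\Delta$ slows down at most two paths at a time.

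**Lemma 3.3.** *If (2) holds, then*
$$\sum_{j=1}^D\int_0^1\frac{dt}{\sigma_j(t)}=O(ND\log\Lambda).$$

*Proof.* Fix $t\in[0,1]$. For every $j$ with $\sigma_j(t)<1$, choose a singular point $t_j\in\mathbb C$ of $z_j$ on its circle of convergence. Then $\sigma_j(t)=|t-t_j|$.

Suppose that exactly $\mu$ indices receive the same point $t'$. We claim that $t'$ is a zero of $\tau\mapsto\Delta(w(\tau))$ of multiplicity at least $\mu/2$.

Let $\tau$ tend to $t'$ along the segment from $t$. The polynomial $\Delta(w(\cdot))$ is non-zero, so $w(\tau)$ is a regular value for $\tau$ close to $t'$. For one of the $\mu$ indices $j$, put $\lambda:=\max\{1,\|JF(z_j(\tau))^{-1}\|\}$. By Lemma 2.1, the function $z_j$ continues holomorphically to the open disc of radius $1/(4\lambda^2\Lambda\|v\|)$ around $\tau$. This disc cannot contain $t'$, so
$$\lambda^{-2}\le4\Lambda\|v\|\,|\tau-t'|.$$
The singular values of $JF(z_j(\tau))$ are at most $\Lambda$. Hence $|\det JF(z_j(\tau))|$ is bounded by a multiple of $|\tau-t'|^{1/2}$ as $\tau\to t'$.

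The $\mu$ points $z_j(\tau)$ are distinct. Indeed, two branches that agree at a point where $JF$ is invertible agree on their common disc, and hence at $t$. The remaining factors of $\Delta(w(\tau))$ are bounded. So $|\Delta(w(\tau))|$ is bounded by a multiple of $|\tau-t'|^{\mu/2}$, which proves the claim.

It follows that
$$\sum_{j=1}^D\frac1{\sigma_j(t)}\le D+2\sum_{t'}\frac1{|t-t'|},$$
where $t'$ runs over the zeros of $\Delta(w(\cdot))$, counted with multiplicity. By (1), there are at most $kND$ of them. By (2), each satisfies $|t-t'|\ge\max\{\Lambda^{-2},|t-\operatorname{Re}t'|\}$. Thus $\int_0^1dt/|t-t'|\le2+4\ln\Lambda$, and the result follows. ∎

Define $\ell$, $h_0$ and $\eta$ by
$$2^\ell:=32\Lambda^5,\qquad h_0:=\frac1{8\Lambda^4},\qquad \eta:=\frac{(h_0/2)^\ell}{4\Lambda^2}.$$

**Algorithm 1** (Following the $j$-th path).

**Step 1** (*Initialization*). Set $t\leftarrow1$. Compute a dyadic point $\tilde z$ with $\|\tilde z-z_j(1)\|\le\eta$.

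**Step 2** (*Expansion*). Compute the Taylor polynomial $T(h)$ of degree $\ell$ of the solution $\hat z(h)$ of $F(\hat z(h))=F(\tilde z)-hv$, $\hat z(0)=\tilde z$. Compute the residual
$$F(T(h))-w(t-h)=\sum_i c_ih^i .$$

**Step 3** (*Step length*). Find the largest $h\in\{1,\frac12,\frac14,\dots\}$ such that
$$\|c_i\|(2h)^i\le\frac1{16\Lambda^3}\quad\text{for all }i. \tag{4}$$
Set $h\leftarrow\min\{h,t\}$ and then $t\leftarrow t-h$.

**Step 4** (*Correction*). Starting from $T(h)$, apply $1+\log_2(1/\eta)$ Newton steps to $F(z)=w(t)$, rounding each iterate to within $\eta/4$. Call the result $\tilde z$. If $t>0$, go to Step 2. Otherwise output $\tilde z$.

**Theorem 3.1.** *Given the routine (R), a randomized algorithm lists at most $D$ points in time $D\cdot\mathrm{poly}(N,b)$. With probability at least $0.9$, every $b$-regular zero of $P$ lies within $2^{-b}$ of a listed point.*

*Proof.* Draw $w$ as in Lemma 3.2 and run Algorithm 1 for $j=1,\dots,D$. Abort if a singular Jacobian is met or the time bound is exceeded. Assume (2). By (3), Lemma 2.1 applies at every $z_j(t)$ with $\Gamma=\Lambda$.

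*Correctness.* We show that $\|\tilde z-z_j(t)\|\le\eta$ is preserved. By (4), the residual has norm at most $1/(8\Lambda^3)$ on $[0,h]$. Put
$$e(h'):=\|T(h')-z_j(t-h')\|\qquad(0\le h'\le h),$$
where $t$ is the value before the update. By Lemma 2.1, the inequality $e(h')\le1/(2\Lambda^2)$ implies $e(h')\le1/(4\Lambda^2)$. Since $e$ is continuous and $e(0)\le\eta$, we get $e(h)\le1/(4\Lambda^2)$.

Each rounded Newton step turns an error $e$ into at most $e/2+\eta/4$. So Step 4 restores the bound $\eta$. At $t=0$, Lemma 3.1(1) and $\eta\le2^{-b-1}$ give the asserted approximation.

*Length of a step.* Let $\psi$ be the local inverse of $F$ at $z_j(t)$ from Lemma 2.1. For complex $|h|\le h_0$,
$$\hat z(h)=\psi(F(\tilde z)-hv),\qquad z_j(t-h)=\psi(w(t)-hv).$$
These two points differ by at most $2\Lambda^2\eta$. By Cauchy's estimate, their Taylor polynomials of degree $\ell$ differ by at most $4\Lambda^2\eta h_0^{-\ell}=2^{-\ell}$ on $|h|\le1$.

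Write $\sigma=\sigma_j(t)$. On $|h|<\sigma$, the function $z_j(t-h)$ is bounded by $R_1\le\Lambda$. Its Taylor remainder is therefore at most $\Lambda2^{-\ell}$ on $|h|\le\sigma/2$. On this smaller disc, the residual is at most $2\Lambda^22^{-\ell}=1/(16\Lambda^3)$. By Cauchy's estimate again, (4) holds for every $h\le\sigma/4$. So each step except the last has length at least $\sigma/8$.

*Number of steps.* Since $\sigma_j$ is $1$-Lipschitz, each such step contributes at least $1/9$ to $\int_0^1dt/\sigma_j(t)$. By Lemma 3.3, all paths together take $O(ND\log\Lambda)$ steps.

*Cost of a step.* The numbers $t$ and $\tilde z$ have $O(\log^2\Lambda)$ bits, and $\ell=O(\log\Lambda)$. The coefficients of $T$ are found one at a time, each by one call of (R) and one linear solve with $JF(\tilde z)$. The Jacobian itself is obtained by applying (R) to linear polynomials.

To bound the sizes of the coefficients, clear denominators in $F(\tilde z+y)-F(\tilde z)+hv=0$. Let $\delta$ be the determinant of the part that is linear in $y$. The substitution $y=\delta y'$, $h=\delta^2h'$ gives a recursion over the Gaussian integers. So the $i$-th coefficient of $T$, for $i\ge1$, has a denominator dividing $\delta^{2i-1}$. Its norm is at most $2\Lambda h_0^{-i}$.

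All numbers thus have $\mathrm{poly}(N,b)$ bits, and each step costs $\mathrm{poly}(N,b)$. ∎

## 4 Computing the Cubic Regularized Newton Step

The minimizers of (CRS) may be degenerate or non-isolated. We remove this difficulty by a small perturbation. For $(u,\omega)\in\mathbb R^n\times\mathbb R^p$ of norm at most $1$, put
$$q_{u,\omega}(d):=\varphi(Q(d)+\omega)+\langle u,d\rangle+\frac M6\|d\|^3,\qquad A(\xi,r):=\sum_{i=1}^p\xi_iH_i+\frac M2rI_n .$$
The function $q_{u,\omega}$ is coercive. At a global minimizer $d$, the chain rule gives some $\xi\in\partial\varphi(Q(d)+\omega)$ with
$$A(\xi,\|d\|)d+G^\top\xi+u=0. \tag{5}$$

Let $\pi$ be the Euclidean projection onto $\operatorname{conv}C$. The relation $\xi\in\partial\varphi(y)$ is equivalent to $\xi=\pi(y+\xi)$. With $a:=Q(d)+\omega+\xi$, the optimality conditions become $\xi=\pi(a)$ and $(u,\omega)=\Psi(d,a)$, where
$$\Psi(d,a):=\Big(-G^\top\pi(a)-A(\pi(a),\|d\|)\,d,\ \ a-\pi(a)-Q(d)\Big).$$

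Comparing $q_{u,\omega}(d)$ with $q_{u,\omega}(0)$ shows that every such pair $(d,a)$ lies in
$$\Omega:=\{(d,a):\|d\|\le R_2,\ \|a\|\le R_2\},\qquad R_2=2^{O(b+\log n)} .$$
As $\pi$ is $1$-Lipschitz and bounded by $1$, the map $\Psi$ is Lipschitz on $\Omega$ with a constant $\Gamma=2^{O(b+\log n)}$.

Fix a power of two $\delta=2^{-O(b+\log n)}$ so small that all $(u,\omega)\in[-\delta,\delta]^{n+p}$ have norm at most $1$ and satisfy $|q_{u,\omega}-q|\le2^{-b-3}$ on $\mathbb B(0,R_2)$. Then each minimizer $d$ of $q_{u,\omega}$ satisfies
$$q(d)\le\min q+2^{-b-2}. \tag{6}$$

The cone enters the polynomial system only through the following fixed polynomials. The graph of the coordinate $\pi_j$ is semialgebraic over $\mathbb Q$ and has empty interior. So there is a non-zero square-free integer polynomial $S_j(a,y)$ with $S_j(a,\pi_j(a))=0$ for all $a$. It has positive degree in $y$ and is coprime to $\partial_yS_j$ over $\mathbb Q(a)$. Hence there are integer polynomials $U_j,V_j$ such that
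$$U_jS_j+V_j\,\partial_yS_j=\theta_j(a)\not\equiv0. \tag{7}$$
Put $\theta:=\prod_j\theta_j$. Where $\theta(a)\neq0$, we have $\partial_yS_j(a,\pi_j(a))\ne0$ for all $j$. By continuity and the implicit function theorem, $\pi$ is analytic near every such $a$.

**Lemma 4.1.** *There is $\kappa=2^{-\mathrm{poly}(n,b)}$ with the following property. Let $(u,\omega)$ be uniform in $[-\delta,\delta]^{n+p}$. With probability at least $0.9$, every $(d,a)\in\Omega$ with $\Psi(d,a)=(u,\omega)$ satisfies:*

1. *$\|d\|>\kappa$, and every eigenvalue of $A(\pi(a),\|d\|)$ exceeds $\kappa$ in absolute value;*
2. *$|\theta(a)|>\kappa$;*
3. *$|\det J\Psi(d,a)|>\kappa$.*

*Proof.* Fix $a$. Since $M\ge1$, condition (1) can fail only if $\|d\|$ lies in one of $n+1$ intervals of length at most $4\kappa$. So it fails on a subset of $\Omega$ of volume $O(n^2\kappa)(2R_2)^{n+p}$.

If $\theta$ is constant, condition (2) holds for $\kappa<1$. Otherwise let $s=\deg\theta$, and choose a direction in which the leading form of $\theta$ does not vanish. On each line in that direction, $|\theta|\le\kappa$ forces the point to lie within $O(\kappa^{1/s})$ of one of $s$ complex roots. So condition (2) fails on a set of volume $O(\kappa^{1/s})(2R_2)^{n+p}$.

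The map $\Psi$ increases these volumes by a factor of at most $\Gamma^{n+p}$. Where (1) and (2) hold, $\Psi$ is smooth. By the area formula, the part of that set where (3) fails has an image of volume at most $\kappa(2R_2)^{n+p}$.

For a suitable $\kappa$ with $\log(1/\kappa)=O(n(b+\log n))$, the three images have total volume at most $0.1\,(2\delta)^{n+p}$. ∎

We now eliminate $d$. Put
$$\chi(\xi,r):=\det A(\xi,r),\qquad d(\xi,r):=-A(\xi,r)^{-1}(G^\top\xi+u).$$
Consider the following system in the $2p+1$ unknowns $(a,\xi,r)$:
$$P(a,\xi,r):=\begin{pmatrix}\chi^2\cdot\big(Q(d(\xi,r))+\omega+\xi-a\big)\\[2pt] \chi^2\cdot\big(d(\xi,r)^\top d(\xi,r)-r^2\big)\\[2pt] \big(S_j(a,\xi_j)\big)_{j=1}^p\end{pmatrix}. \tag{8}$$
The vector $\chi\,d(\xi,r)=-\operatorname{adj}A(\xi,r)\,(G^\top\xi+u)$ is polynomial of degree at most $n$. So $P$ is a polynomial map. Its first $p+1$ components have degree at most $2n+2$, and its last $p$ components have degree $O(1)$.

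**Lemma 4.2.** *Suppose that $(d,a)\in\Omega$ satisfies $\Psi(d,a)=(u,\omega)$ and the three conditions of Lemma 4.1. Put $\xi:=\pi(a)$ and $r:=\|d\|$. Then $d=d(\xi,r)$, the point $\zeta:=(a,\xi,r)$ is a zero of $P$, and $\|JP(\zeta)^{-1}\|\le2^{\mathrm{poly}(n,b)}$.*

*Proof.* The first two assertions follow from (5) and the definition of $\Psi$. For the third, consider the square system $\mathcal E$ in the unknowns $(d,a,\xi,r)$ with blocks
$$\begin{aligned}\mathcal E_1&=A(\xi,r)d+G^\top\xi+u,&\qquad \mathcal E_2&=Q(d)+\omega+\xi-a,\\ \mathcal E_3&=d^\top d-r^2,& \mathcal E_4&=(S_j(a,\xi_j))_j .\end{aligned}$$
We compute its Jacobian determinant at the given point by Schur complements, in two ways.

First solve $\mathcal E_3=0$ and $\mathcal E_4=0$ locally for $r=\|d\|$ and $\xi=\pi(a)$. This turns $(\mathcal E_1,\mathcal E_2)$ into $(u,\omega)-\Psi(d,a)$. Hence
$$|\det J\mathcal E|=2r\prod_j|\partial_yS_j(a,\xi_j)|\cdot|\det J\Psi(d,a)| .$$

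Next solve $\mathcal E_1=0$ for $d$. The pivot block has determinant $\chi$, and the remaining system is (8) without its $p+1$ factors $\chi^2$. As that system vanishes at $\zeta$,
$$|\det JP(\zeta)|=|\chi|^{2p+1}\,|\det J\mathcal E| .$$

We have $r>\kappa$, $|\chi|>\kappa^n$ and $|\det J\Psi|>\kappa$. By (7),
$$\prod_j|\partial_yS_j(a,\xi_j)|>\kappa\Big/\prod_j|V_j(a,\xi_j)| .$$
Thus $|\det JP(\zeta)|\ge2^{-\mathrm{poly}(n,b)}$. The entries of $JP(\zeta)$ are at most $2^{\mathrm{poly}(n,b)}$, so Cramer's rule completes the proof. ∎

In the next algorithm, $b_1$ and $b_2$ are sufficiently large polynomials in $n$ and $b$, chosen in this order.

**Algorithm 2** (Global solution of (CRS)).

**Step 1** (*Perturbation*). Draw $(u,\omega)$ uniformly from $[-\delta,\delta]^{n+p}$, keeping $b_1$ binary digits of each coordinate.

**Step 2** (*Zeros*). Clear denominators in (8). Apply Theorem 3.1 with $b_2$ in place of $b$.

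**Step 3** (*Candidates*). For the real part $(a,\xi,r)$ of each listed point with $\chi(\xi,r)\ne0$, compute $d(\xi,r)$. Add $d=0$ to these candidates.

**Step 4** (*Output*). Evaluate $q$ at each candidate to within $2^{-b-2}$. Return the candidate with the smallest computed value.

**Theorem 4.1.** *Under assumptions (i)–(iii), Algorithm 2 runs in $n^{p}\,\mathrm{poly}(n,b)$ bit operations. For every instance of (CRS), with probability at least $0.8$ it returns a rational vector $d$ with $q(d)\le\min q+2^{-b}$.*

*Proof.* Regard the perturbation as the truncation of an exactly uniform point. Assume that this point lies in the event of Lemma 4.1, and let $d^*$ minimize the corresponding perturbed model. Lemma 4.2 gives a real zero $\zeta^*=(a^*,\xi^*,r^*)$ of the untruncated system, with $d^*=d(\xi^*,r^*)$. Both $\|\zeta^*\|$ and the norm of the inverse Jacobian are at most $2^{\mathrm{poly}(n,b)}$.

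Truncation changes $P$ and its derivatives on $\mathbb B(\zeta^*,1)$ by at most $2^{\mathrm{poly}(n,b)-b_1}$. By Lemma 2.1, the truncated system has a zero within $2^{\mathrm{poly}(n,b)-b_1}$ of $\zeta^*$. The bound on the inverse Jacobian grows by a factor of at most $4$. After denominators are cleared, this zero is $b_2$-regular and the coefficient sums are at most $2^{b_2}$, provided $b_2$ is large enough.

With probability at least $0.9$, Step 2 therefore lists a point within $2^{\mathrm{poly}(n,b)-b_1}+2^{-b_2}$ of $\zeta^*$. Since $\|A(\xi^*,r^*)^{-1}\|\le1/\kappa$, the resulting candidate $d$ satisfies $q(d)\le q(d^*)+2^{-b-2}$ for large enough $b_1$ and $b_2$. Together with (6) and the two evaluation errors in Step 4, this gives the accuracy $2^{-b}$.

It remains to bound the time. Determinants and adjugates of matrices of univariate polynomials can be computed in polynomial time, so (8) has a routine (R). The degrees of (8) give $N=O(n)$ and
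$$D\le(2n+3)^{p+1}\prod_{j=1}^p(1+\deg S_j)=O(n^{p+1}).$$
By Theorem 3.1, Step 2 costs $n^p\,\mathrm{poly}(n,b)$. Steps 3 and 4 cost $\mathrm{poly}(n,b)$ for each of at most $D+1$ candidates. ∎

**Remark 4.1.** Repeating Steps 1–3 and pooling the candidates makes the failure probability exponentially small. Polyhedrality of $K$ was never used. Theorem 4.1 thus also computes the step of [1] for curved cones such as the Lorentz and semidefinite cones.

## 5 Optimality of the Exponent

We reduce from a covering problem. The input consists of sets $X_{ji}\subseteq\{1,\dots,m\}$, for $1\le j\le k$ and $1\le i\le N$. A *cover* is a choice $(i_1,\dots,i_k)$ with $\bigcup_jX_{ji_j}=\{1,\dots,m\}$.

We may assume that every element lies in some set. By adding $k$ new elements, we may also assume that each element $j\le k$ belongs to all of $X_{j1},\dots,X_{jN}$ and to no other set.

Let $I:=\{(l,j,i):l\in X_{ji}\}$. The variable is $z=(x,y)$, where $y=(y^1,\dots,y^k)$ and $x,y^1,\dots,y^k\in\mathbb R^I$. Its dimension satisfies
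$$\max\{m,N\}\le n=(k+1)|I|\le k(k+1)mN. \tag{9}$$
Define the linear forms
$$s_l:=\sum_{(j,i):\,l\in X_{ji}}x_{lji},\qquad s:=s_1,\qquad t_j:=\sum_{i=1}^Ni\,x_{jji},$$
and the quadratic forms
$$\begin{aligned}
E_0&:=\|x\|^2-ms^2,\qquad E_j:=\langle x,y^j\rangle-m\,s\,t_j\quad(1\le j\le k),\\
W&:=\sum_{l=1}^m(s_l-s)^2+\sum_{(l,j,i)\in I}\big(y^j_{lji}-i\,x_{lji}\big)^2,\\
Z&:=W+\|y\|^2-m\|t\|^2 .
\end{aligned}$$
Write $E:=(E_0,\dots,E_k)$, and put
$$\Theta:=2mN^3,\qquad \gamma:=\frac1{64\,mkN^3},\qquad \Phi:=Z+4\Theta\|E\| .$$

The $k+2$ forms $Z,E_0,\dots,E_k$ will force all the bilinear relations $y^j=\tau_jx$ at once, for some numbers $\tau_j$. These numbers then encode the cover.

**Lemma 5.1.** *The function $\Phi$ is non-negative. Moreover:*

1. *if a cover exists, then $Z(z)=0$ and $E(z)=0$ for some $z\neq0$;*
2. *if no cover exists, then $\Phi(z)\ge\gamma^2\|z\|^2$ for all $z$.*

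*Proof.* By the Cauchy–Schwarz inequality, $\|t\|^2\le N^3\|x\|^2$. We distinguish two cases.

If $\|x\|^2\ge2ms^2$, then $E_0\ge\frac12\|x\|^2$ and $Z\ge\|y\|^2-\frac\Theta2\|x\|^2$. Hence
$$\Phi(z)\ge\|z\|^2. \tag{10}$$

If $\|x\|^2<2ms^2$, then $s\ne0$, and $\tau:=t/s$ satisfies $\|\tau\|^2\le\Theta$. Expanding the squares gives the identity
$$W+\sum_{j=1}^k\|y^j-\tau_jx\|^2=Z-2\sum_{j=1}^k\tau_jE_j+\|\tau\|^2E_0 .$$
The right-hand side is at most $Z+3\Theta\|E\|$. Hence
$$\Phi(z)\ge W+\sum_{j=1}^k\|y^j-\tau_jx\|^2+\|E\|. \tag{11}$$
In both cases $\Phi\ge0$.

(1) Let $(i_1,\dots,i_k)$ be a cover. For each element $l$, choose one $j$ with $l\in X_{ji_j}$ and set $x_{lji_j}=1$. Set all other coordinates of $x$ to zero, and let $y^j=i_jx$. Then $s_l=1$ for all $l$, $\|x\|^2=m$ and $t_j=i_j$. So $W$, $Z$ and $E$ vanish.

(2) Suppose that $\|z\|=1$ and $\Phi(z)<\gamma^2$. We construct a cover. By (10), we are in the second case. From (11) we get $\|y\|\le\sqrt\Theta\,\|x\|+\gamma$, and so $1\le2\sqrt\Theta\,\|x\|+\frac12$. Consequently
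$$|s|>\frac{\|x\|}{\sqrt{2m}}\ge\frac1{8mN^{3/2}} .$$

Fix an element $l$. Since $W<\gamma^2$, we have $|s_l|\ge|s|-\gamma\ge|s|/2$. The sum $s_l$ has at most $kN$ terms, so some $(l,j,i)\in I$ satisfies
$$|x_{lji}|\ge\frac1{16\,mkN^{5/2}}\ge4\gamma .$$
For this triple, (11) gives
$$|\tau_j-i|\,|x_{lji}|\le|y^j_{lji}-\tau_jx_{lji}|+|y^j_{lji}-i\,x_{lji}|<2\gamma .$$

Thus every element lies in a set $X_{ji}$ with $|\tau_j-i|<\frac12$. Applying this to the elements $1,\dots,k$ shows that each $\tau_j$ has a unique nearest integer $i_j$, which lies in $\{1,\dots,N\}$. These integers form a cover. ∎

For a homogeneous quadratic map $f:\mathbb R^n\to\mathbb R^p$, the origin is stationary. Consider the following two alternatives.

- **(E)** $\varphi(f(z))\ge\|z\|^2$ for all $z$. Then the origin is weakly efficient, and no $z\ne0$ satisfies $f(z)\preceq f(0)$.
- **(S)** $\varphi(f(z))\le-\|z\|^2$ for some $z\ne0$. Then the origin is a saddle point, in the sense that $f(\alpha z)\prec f(0)$ for all $\alpha\ne0$.

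**Theorem 5.1.** *Assume randomized SETH. Let $p\ge5$ and $\varepsilon>0$, and let $K$ and $C$ satisfy assumptions (i)–(iii).*

1. *No bounded-error randomized algorithm distinguishes (E) from (S) in time $O(n^{p-2-\varepsilon})$. This holds even if one of the two is promised and $f$ has integer coefficients of size $O(n^{14})$.*
2. *No bounded-error randomized algorithm finds a point $d$ with $q(d)\le\min q+\frac18$ for (CRS) in time $n^{p-2-\varepsilon}\,\mathrm{poly}(b)$. This holds even for $c=0$, $G=0$ and $M=6$.*

*Proof.* We may assume $\varepsilon<1$. Put $k:=p-2$, so that $E(z)\in\mathbb R^{p-1}$.

(1) Choose an integer vector $e\in\operatorname{int}K$ with $\langle\xi,e\rangle\ge1$ for all $\xi\in C$. Since $K$ is pointed, there is a rational $\xi^0\in\operatorname{int}K^*$. Let $B$ be an integer $p\times(p-1)$ matrix whose columns form a basis of $(\xi^0)^\perp$.

No non-zero vector of this hyperplane lies in $-K$. So $\varphi(Bw)>0$ for $w\neq0$. After multiplying $B$ by a positive integer, we have $\varphi(Bw)\ge\|e\|\,\|w\|$ for all $w$. Define
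$$f(z):=\big(2\gamma^{-2}Z(z)-\|z\|^2\big)\,e+8\gamma^{-2}\Theta\,BE(z).$$
Its coefficients are integers of size $O(m^4N^{10})$, which is $O(n^{14})$ by (9).

Let $\xi\in C$ attain the maximum in $\varphi(BE(z))$. Then $\langle\xi,BE(z)\rangle\ge\langle\xi,e\rangle\|E(z)\|$, and therefore
$$\varphi(f(z))\ge\langle\xi,e\rangle\big(2\gamma^{-2}\Phi(z)-\|z\|^2\big). \tag{12}$$
If no cover exists, Lemma 5.1(2) and (12) give (E). If a cover exists, Lemma 5.1(1) gives $z\ne0$ with $f(z)=-\|z\|^2e$, and (S) holds.

Now take a CNF formula in $\nu$ variables, where we may assume that $k$ divides $\nu$. As in [20], split the variables into $k$ equal groups and put $N:=2^{\nu/k}$. Let $X_{ji}$ be the set of clauses satisfied by the $i$-th assignment of the $j$-th group. A cover exists exactly when the formula is satisfiable.

The map $f$ can be written down in time $N^2\,\mathrm{poly}(m,\nu)$. By (9), an algorithm as in the statement would then decide satisfiability in further time $O((mN)^{k-\varepsilon})$. Since $k-\varepsilon>2$, the total time is $2^{(1-\varepsilon/k)\nu}$ times a polynomial in the length of the formula. The saving $\varepsilon/k$ does not depend on the clause width, which contradicts SETH.

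(2) Take $Q=f$ and $M=6$, so that $b=O(\log n)$. In case (E), $q\ge0$ everywhere. In case (S),
$$\min q\le\min_{r\ge0}(r^3-r^2)=-\frac4{27},$$
so the returned point has $q(d)<-\frac1{50}$.

A point with $q(d)\le\frac18$ has norm polynomial in $n$. Hence $O(\log n)$ bits per coordinate suffice to tell the two cases apart, in time $n^2\,\mathrm{poly}(\log n)$. This contradicts (1), applied with $\varepsilon/2$. ∎

The construction also yields two statements that do not depend on SETH.

**Corollary 5.1.** *Let $K=\mathbb R^p_+$, with $C$ the standard basis.*

1. *If $p$ is treated as a parameter, distinguishing (E) from (S) is W[2]-hard.*
2. *For all $p\ge3$ and $N\ge1$, there is an instance of (CRS) with $n=(p-1)(p-2)N$ that has exactly $2N^{p-2}$ global minimizers.*

*Proof.* (1) Given a graph on $N$ vertices, let $X_{ji}$ be the closed neighborhood of vertex $i$. A cover exists exactly when the graph has a dominating set of size at most $k$. That problem is W[2]-hard [23], and $e$ and $B$ can be computed from $p=k+2$.

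(2) Take $m=k=p-2$, $X_{ji}=\{j\}$ and $e=(1,\dots,1)^\top$. Suppose that $\Phi(z)=0$ and $z\ne0$. By (10) and (11), we have $s\neq0$, $E=0$, $W=0$ and $y^j=\tau_jx$. Hence $(\tau_j-i)x_{jji}=0$ and $\sum_ix_{jji}=s$.

So the zero set of $\Phi$ consists exactly of the $N^k$ lines constructed in Lemma 5.1(1). For $Q=f$ and $M=6$, inequality (12) gives
$$q(d)\ge2\gamma^{-2}\Phi(d)-\|d\|^2+\|d\|^3,$$
with equality on these lines. The global minimizers are thus the two points of norm $2/3$ on each line. ∎

Finally, both bounds carry over to systems of quadratic inequalities.

**Corollary 5.2.** *Fix $p$. Let $g_1,\dots,g_p$ be quadratic polynomials on $\mathbb R^n$ with integer coefficients of absolute value at most $2^b$. Suppose that the system $g_i(x)\le0$, $1\le i\le p$, has a solution in the unit ball. Then a randomized algorithm finds, with probability at least $0.8$ and in time $n^p\,\mathrm{poly}(n,b)$, a point with*
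$$\|x\|^2\le1+2^{-b}\qquad\text{and}\qquad g_i(x)\le2^{-b}\quad(1\le i\le p).$$
*For $p\ge5$ and $\varepsilon>0$, randomized SETH excludes the running time $n^{p-2-\varepsilon}\,\mathrm{poly}(b)$ for this task.*

*Proof.* Apply Theorem 4.1 to the cone $\mathbb R^{p+1}_+$, with $M=1$ and
$$Q(x)=2^b\big(g_1(x),\dots,g_p(x),\|x\|^2-1\big).$$
Here $\min q\le\frac16$. So the output satisfies $\varphi(Q(x))\le1$, as required.

For the lower bound, take the map $f$ of Theorem 5.1 for $\mathbb R^p_+$, and run the supposed algorithm on $g_i=f_i+1$ with a time limit. In case (S), the system is feasible in the unit ball, and the output satisfies $\max_if_i(x)\le-\frac12$. In case (E), $\max_if_i\ge0$ everywhere. Checking the output to $O(\log n)$ bits distinguishes the two cases. ∎

## 6 Conclusion and Final Remarks

The convex structure of the scalar cubic model does not survive the passage to several objectives. For $p\ge3$, the vector model can have on the order of $n^{p-2}$ isolated global minimizers (Corollary 5.1).

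Nevertheless, for every fixed cone satisfying the assumptions of Section 2, a randomized algorithm minimizes the model to accuracy $2^{-b}$ in time $n^p\,\mathrm{poly}(n,b)$ (Theorem 4.1). Under randomized SETH and for $p\ge5$, the exponent cannot be lowered below $p-2$ (Theorem 5.1). Changing the model does not avoid this cost, because the bound applies to any test that separates weakly efficient points from saddle points.

The following questions remain open.

- The upper and lower exponents differ by an absolute constant, which we have not optimized. The precision used in Algorithm 2 serves the worst-case proof, and no claim is made about practical efficiency.
- Algorithm 2 is randomized and approximate, whereas the $n^{O(p)}$ algorithm of [9] is deterministic and exact. We do not know whether the exponent $p+O(1)$ can be attained deterministically, or for deciding $\beta_M(x)=0$ exactly.
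- The constant in Theorem 4.1 depends on the algebraic degree of the projection onto $\operatorname{conv}C$. Its best possible form, when the cone is part of the input, is not determined here.

## References

[1] D. Ghosh, Cubic regularization technique of the Newton method for vector optimization. arXiv:2505.11911 (2025).

[2] J. Fliege, B. F. Svaiter, Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51 (2000).

[3] L. M. Graña Drummond, B. F. Svaiter, A steepest descent method for vector optimization. J. Comput. Appl. Math. 175 (2005).

[4] Yu. Nesterov, B. T. Polyak, Cubic regularization of Newton method and its global performance. Math. Program. 108 (2006).

[5] L. Calderón, M. A. Diniz-Ehrhardt, J. M. Martínez, On high-order model regularization for multiobjective optimization. Optim. Methods Softw. 37 (2022).

[6] D. S. Gonçalves, M. L. N. Gonçalves, J. G. Melo, A cubic regularization method for multiobjective optimization. arXiv:2506.08181 (2025).

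[7] A. Cristofari, M. De Santis, S. Lucidi, G. Liuzzi, Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929 (2025).

[8] A. I. Barvinok, Feasibility testing for systems of real quadratic equations. Discrete Comput. Geom. 10 (1993).

[9] D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complexity 14 (2005).

[10] D. Bienstock, A note on polynomial solvability of the CDT problem. SIAM J. Optim. 26 (2016).

[11] J. Nie, K. Ranestad, Algebraic degree of polynomial optimization. SIAM J. Optim. 20 (2009).

[12] M. Safey El Din, É. Schost, Bit complexity for multi-homogeneous polynomial system solving: application to polynomial minimization. J. Symbolic Comput. 87 (2018).

[13] C. Ari, R. Hildebrand, Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851 (2026).

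[14] The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880 (2026).

[15] J. van der Hoeven, Reliable homotopy continuation. Technical report, HAL (2011).

[16] S. Telen, M. Van Barel, J. Verschelde, A robust numerical path tracking algorithm for polynomial homotopy continuation. SIAM J. Sci. Comput. 42 (2020).

[17] M.-H. Kim, M. Martens, S. Sutherland, Geometry of polynomials and root-finding via path-lifting. Nonlinearity 31 (2018).

[18] J.-P. Dedieu, G. Malajovich, M. Shub, On the curvature of the central path of linear programming theory. Found. Comput. Math. 5 (2005).

[19] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26 (2016).

[20] M. Pătraşcu, R. Williams, On the possibility of faster SAT algorithms. Proc. ACM–SIAM Symposium on Discrete Algorithms (2010).

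[21] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT. J. Comput. System Sci. 62 (2001).

[22] E. M. Chirka, Complex Analytic Sets. Kluwer (1989).

[23] R. G. Downey, M. R. Fellows, Parameterized Complexity. Springer (1999).
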